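# Graph-Valued Regression: Global least squares for unlabelled networks of fixed size, in linear time under regular sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with unlabelled networks as responses has a non-convex least squares loss. The Align All and Compute algorithm of Calissano, Feragen and Vantini is guaranteed only to stop in finite time, almost surely at a local minimum. We give an algorithm that returns an exact global minimum for every sample whose design has an intercept and full rank. We then fix the network size and the basis functions, and bound its cost on $k$ independent, identically distributed observations. We assume moment conditions, a weak noise condition that admits continuous, integer and binary weights, and quadratic growth of the population loss at its minimizers. The cost is then that of ordinary least squares on labelled networks, up to an absolute factor and an additive term $o_P(k)$. Only $o_P(k)$ graph matchings are solved, whereas one iteration of Align All and Compute solves $k$. Under the moment and noise conditions, quadratic growth holds for almost every reweighting of the law over a suitable finite partition. The remainder terms have constants exponential or worse in the number of coefficients, so the cost bounds are asymptotic.

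**Keywords:** Graph-valued data; Graph Space; Global optimization; Graph matching; Fréchet means

Graph-valued regression describes how a network changes with a set of covariates. When node labels carry no meaning, a network is a class of adjacency matrices under relabelling, and these classes form Graph Space [1, 2]. Calissano, Feragen and Vantini [3] introduced least squares regression in this space. They fit it with the Align All and Compute (AAC) algorithm, which alternates between relabelling the observations and refitting. Their Theorem 1 states that, for absolutely continuous data and suitable basis functions, AAC stops in finite time and almost surely returns a local minimum. The argument bounds the number of iterations only by the number of joint labellings, which is $(n!)^k$ for $k$ networks on $n$ nodes. The local minimum can be worse than the global one by an arbitrary factor (Section 3.1).

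The intercept-only model is the Fréchet mean, for which similar local guarantees are known [4, 5]. Mixon, Needham and Willey [6] show that global means modulo a finite group are NP-hard to compute when the dimension is part of the input. They also give semidefinite certificates of global optimality that succeed on favourable instances. With a fixed number $D$ of coefficients, the problem can be solved exactly by listing the vertices of a Minkowski sum [7, 8], but there can be of order $k^{D-1}$ of them. Branch and bound reaches a prescribed accuracy $\varepsilon$ in related problems [9, 10]. The closest method to ours is that of Dym and Kovalsky [10]. Under a non-degeneracy condition it needs $O(\log(1/\varepsilon))$ evaluations of the loss, with a constant that depends on the instance, and each evaluation uses the whole sample.

We strengthen both conclusions of the theorem in [3] by placing the two AAC steps inside a pruned search. For every sample with an intercept and a full-rank design, the output is an exact global minimum. For fixed dimension and independent, identically distributed data, finite termination becomes a quantitative bound. Under moment and noise conditions the cost is $O_P(k^{(D+1)/2})$. If the population loss also grows quadratically and a logarithmic moment is finite, the cost is linear in $k$, with a leading constant that does not involve the permutation group. We also prove that quadratic growth is generic under reweighting. No parametric form is assumed for the noise.

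Several ingredients are borrowed. The quadratic pruning test is the quasi-lower bound of [10]. Merging observations whose status is already settled goes back to Portnoy and Koenker [11], and rounding data to a grid is standard for coresets [12]. Anti-concentration has been used to analyse exact algorithms, for example in [13]. Lemma 4 is a quantitative form of the principle that means avoid cut loci [14]. Density of the laws with a unique mean is studied in [15], while our genericity result uses the classical route from Alexandrov's theorem to quadratic growth.

Section 1 fixes the notation. Section 2 presents the algorithm and the two theorems, Section 3 discusses examples, and Section 4 concludes. The proofs are in Appendices A and B.

## 1 Graph Space

A network with at most $n$ nodes is padded with null nodes and stored as the vector $x\in X=\mathbb R^J$ of its free node and edge attributes. This covers directed, undirected and multi-layer networks. The group $T$ of node permutations permutes the coordinates of $X$, and we use no other property of it. *Graph Space* is $X/T$, with projection $\pi(x)=[x]$ and metric
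$$d_{X/T}([x],[y])=\min_{t\in T}|tx-y|,$$
where $|\cdot|$ is the Euclidean norm. The distance between distinct representatives of $[x]$ is at least
$$\delta(x)=\min\{|x-tx| : t\in T,\ tx\ne x\}\in(0,\infty].$$

Regression coefficients lie in $V=X^{p+1}=\mathbb R^D$, where $D=(p+1)J\ge2$. The group acts on each of the $p+1$ components. A $(p+1)\times(p+1)$ matrix acts on $V$ by taking linear combinations of the components, and this action commutes with $T$. For $u\in\mathbb R^{p+1}$ we write $u\otimes x=(u_0x,\dots,u_px)$.

**Definition 1** (Margin). Let $a,c\in V$. A representative $v\in Ta$ is *optimal at $c$* if it maximizes $\langle c,\cdot\rangle$ over $Ta$. The *margin* of $a$ at $c$ is
$$\mu(a,c)=\min_{w\in Ta,\ w\ne v}\frac{\langle c,v-w\rangle}{|v-w|},$$
with $\mu=\infty$ if $Ta$ is a single point. A *scan* of $a$ at $c$ runs through $Ta$ and computes $v$ and $\mu(a,c)$.

The margin is the distance from $c$ to the *tie set* of $a$, on which the optimal representative is not unique. It is therefore 1-Lipschitz in $c$, and $v$ stays optimal within distance $\mu(a,c)$ of $c$. The tie set lies in a union of at most $|T|^2$ hyperplanes. A scan amounts to one exhaustive graph matching.

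## 2 Generalized Linear Regression for Graph Space

Let $\phi=(\phi_0,\dots,\phi_p)$ be basis functions with $\phi_0=1$. The model of [3] is $f_\beta=\pi\circ h_\beta$, where $h_\beta(s)=\sum_j\beta_j\phi_j(s)$ and $\beta\in V$. Given a sample $(s_i,x_i)$, $i=1,\dots,k$, the loss is
$$L_k(\beta)=\frac1k\sum_{i=1}^k\ell_\beta(s_i,x_i),\qquad \ell_\beta(s,x)=d^2_{X/T}([x],f_\beta(s)).$$
We denote by $\Phi$ the design matrix with rows $\phi(s_i)^\top$.

### 2.1 From residuals on $X/T$ to averages in $V$

Suppose that $\Phi$ has full column rank, and let $\Phi^\top\Phi/k=W^\top W$ be the Cholesky factorization. Put $\psi_i=W^{-\top}\phi(s_i)$ and $a_i=\psi_i\otimes x_i$. For $b=W\beta$ we have
$$\frac1k\sum_i|h_\beta(s_i)|^2=|b|^2,\qquad \langle h_\beta(s_i),tx_i\rangle=\langle b,ta_i\rangle .$$
Hence $L_k(\beta)=F(W\beta)+k^{-1}\sum_i|x_i|^2$, where
$$F(b)=|b|^2-\frac2k\sum_{i=1}^k\max_{v\in Ta_i}\langle b,v\rangle .$$

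An *alignment* is a choice $v=(v_1,\dots,v_k)$ with $v_i\in Ta_i$, and $\bar v$ denotes its average. Then
$$F(b)=\min_v\big(|b-\bar v|^2-|\bar v|^2\big),\qquad F^*:=\min F=-\max_v|\bar v|^2. \tag{1}$$
For means this reformulation appears in [5, 6]. In these coordinates, one AAC iteration maps $c$ to the average of an alignment that is optimal at $c$.

### 2.2 Estimation: The Align, Prune and Compute Algorithm

If all $x_i$ vanish, we return $\beta=0$. Otherwise, let $R$ be the least power of two with $R^2\ge k^{-1}\sum_i|x_i|^2$. For $k\ge2$, let $\eta\le1/2$ be the largest power of two not exceeding $k^{-1/(D+2)^2}$, and put $r_0=\sqrt D\,\eta R/2$.

All cubes below are closed dyadic cubes. The *radius* of a cube is half its diagonal. A cube $Q$ carries a list $I_Q$ of undecided observations, and the sum $g_Q$ of the representatives chosen for the others.

---

**Algorithm 1: Align, Prune and Compute**

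1. **Round.** Call observation $i$ *large* if $|a_i|>\eta^{-(D+1)}R$, and in that case put $\tilde a_i=a_i$. Otherwise obtain $\tilde a_i$ by rounding each coordinate of $a_i$ to the nearest multiple of $\eta^2R$, with halves rounded up. Observations that are not large and have the same rounded value form a *bin*. A member of a bin is *regular* if every $t$ that fixes $\tilde a_i$ also fixes $a_i$. For each bin, store its size and the sum of the $a_i$ over its regular members.

2. **Select.** Let $\tilde F$ be $F$ with $\tilde a_i$ in place of $a_i$. Cut $[-R,R]^D$ into cubes of side $\eta R$, which have radius $r_0$, and evaluate $\tilde F$ at their centres. Keep the cubes whose value is within $9r_0^2$ of the smallest one.

3. **Align the bins.** For each kept cube $Q$, with centre $c$, start from $g_Q=0$. For each bin, with rounded value $\tilde a$, find $t$ maximizing $\langle c,t\tilde a\rangle$ and test whether
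$$\langle c,t\tilde a-w\rangle\ge r_0|t\tilde a-w|+4r_0^2\quad\text{for all } w\in T\tilde a,\ w\neq t\tilde a. \tag{2}$$
If so, apply $t$ to the stored sum and add the result to $g_Q$. Let $I_Q$ list all observations not included in $g_Q$.

4. **Refine.** Put $\hat b=0$ and $r=r_0$. Repeat the following round while cubes remain.
   - For each cube $Q$, with centre $c$, scan every $a_i$ with $i\in I_Q$ at $c$, obtaining $v_i$. Compute $\bar v=(g_Q+\sum_{i\in I_Q}v_i)/k$ and $F(c)=|c|^2-2\langle c,\bar v\rangle$. If $|\bar v|>|\hat b|$, replace $\hat b$ by $\bar v$. Remove from $I_Q$ each $i$ with $\mu(a_i,c)>r$, and add its $v_i$ to $g_Q$.
   - When all cubes have been processed, discard those with $I_Q=\emptyset$ or $F(c)>r^2-|\hat b|^2$. Split each remaining cube into $2^D$ children, which inherit $(I_Q,g_Q)$. Halve $r$.

5. **Return** $\hat\beta=W^{-1}\hat b$.

---

We count real arithmetic operations, comparisons, square roots, integer parts, binary logarithms and array accesses at unit cost. The values $\phi(s_i)$ are part of the input.

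For the probabilistic bounds, $(s,x)$ has a law $P$ under which $s$ and $x$ may be dependent. Put $L(\beta)=\mathbb E\,\ell_\beta(s,x)$, and consider the following conditions.

- **(A1)** $\mathbb E|\phi(s)|^4+\mathbb E|x|^4<\infty$, and $\Sigma=\mathbb E\,\phi(s)\phi(s)^\top$ is invertible.
- **(A2)** One of the following holds.
  - (i) For almost every $s$, the conditional law of $x$ has a non-zero absolutely continuous part.
  - (ii) $x\in\mathbb Z^J$ almost surely, and for almost every $s$ each element of $\{0,1\}^J$ has positive conditional probability.
- **(A3)** The set $M$ of global minimizers of $L$ is finite, and for some $\kappa>0$ we have $L(\beta)\ge\min L+\kappa\operatorname{dist}(\beta,M)^2$ in a neighbourhood of $M$.
- **(A4)** $\mathbb E\log^+(1/\delta(x))<\infty$.

**Theorem 1.** *Let $\phi_0=1$ and $k\ge2$.*

*a) For every sample for which $\Phi$ has full column rank, Algorithm 1 stops and returns a global minimizer of $L_k$. This point is also a strict local minimizer and a fixed point of AAC. With $\Delta=\min_i\delta(x_i)$, the number of operations is at most $Ck^D(1+R/\Delta)^{D-1}$, where $C$ depends only on $D$ and $|T|$.*

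*Now fix $X$, $T$, $\phi$ and $P$, let the observations be independent with law $P$, and let $k\to\infty$. Under (A1), $\Phi$ has full column rank with probability tending to one.*

*b) Under (A1) and (A2), the number of operations is $O_P(k^{(D+1)/2})$.*

*c) Under (A1)–(A4), the number of operations is at most*
$$C_0\,k\big(D+(p+1)^2\big)+o_P(k),$$
*where $C_0$ is an absolute constant. The total number of scans is $o_P(k)$.*

Condition (A3) holds, for instance, when $L$ has a positive definite Hessian at each minimizer. The next result shows that it fails only exceptionally.

**Theorem 2.** *Let $P$ satisfy (A1) and (A2). There is a finite measurable partition $A_1,\dots,A_q$ of the sample space with the following property. For Lebesgue-almost every $w\in(1/2,2)^q$, the law $P_w$ proportional to $\sum_jw_jP|_{A_j}$ satisfies (A3). Every finite refinement of the partition has the same property.*

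Each $P_w$ inherits (A1), (A2) and (A4) from $P$. So if $P$ satisfies these three conditions, Theorem 1c) applies to almost every $P_w$.

*Remark 1.* The leading term in c) has the order of the cost of solving the normal equations for labelled networks. Linear dependence on $k$ is necessary for an algorithm that is correct on all samples. Indeed, by (1), replacing an unread observation by a sufficiently large one would move the minimizers.

*Remark 2.* The hypotheses of [3, Theorem 1], together with finite fourth moments, imply (A1) and (A2)(i). The exponent in b) is smaller than the exponent $D-1$ of vertex enumeration when $D>3$. The worst-case count in a) does not improve on enumeration.

## 3 Case Studies

### 3.1 Crossing node attributes

Take $n=2$ and $\phi(s)=(1,s)$. Let $s_i$ run through $-2,-1,1,2$, and let $x_i=\operatorname{diag}(s_i,-s_i)$. The minimum of $L_k$ is $0$.

AAC begins by aligning all observations with one of them. Up to a common sign, every choice produces the representatives $\operatorname{diag}(|s_i|,-|s_i|)$. Their least squares fit is the constant $\operatorname{diag}(3/2,-3/2)$. The representatives remain optimal for this fit, so AAC stops with loss $1/2$.

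All these alignments are strict. Hence, on a neighbourhood of this sample, every such start ends with loss close to $1/2$, while the minimum is close to $0$. Restarting AAC therefore gives no approximation guarantee, even for absolutely continuous data.

### 3.2 Weighted, unweighted and padded networks

Suppose that $x$ has a conditional density given $s$, that its marginal density is bounded, and that (A1) holds. Then (A2)(i) holds, and so does (A4). Indeed, $\delta(x)\le u$ forces two coordinates of $x$ to differ by at most $u$. Splitting at $|x|=u^{-1/J}$ gives $P(\delta(x)\le u)\le Cu^{1/J}$ for $u\le1$.

Unweighted networks with conditionally independent edges and edge probabilities in $(0,1)$ satisfy (A2)(ii). So do networks of conditionally independent Poisson counts with positive means. In both cases $\delta(x)\ge1$, which gives (A4).

Padded networks satisfy (A2)(i) if, for almost every $s$, a full-size network with a density occurs with positive probability. Categorical covariates are allowed throughout. Discrete weights, padding with positive probability and categorical covariates all fall outside the hypotheses of [3, Theorem 1].

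## 4 Conclusion and Further Development

The global least squares estimate in Graph Space can be computed exactly for any full-rank design with an intercept. For fixed dimension and under (A1)–(A4), this needs asymptotically fewer graph matchings than one AAC iteration.

The sample size at which the remainder becomes small is very large, and we make no claim about practical running times. We have not proved a linear bound without (A3). It would be useful to find classes of laws for which the same guarantee holds with a sample size polynomial in $n$, given a graph matching oracle.

## A Proof of Theorem 1

### A.1 Proof of part a)

In this subsection $C$ depends only on $D$ and $|T|$. We write $\mu_i(c)=\mu(a_i,c)$.

Since $\phi_0=1$, the Cauchy–Schwarz inequality gives
$$|\psi_i|^2=\phi(s_i)^\top(\Phi^\top\Phi/k)^{-1}\phi(s_i)\ge1 .$$
So distinct representatives of $a_i$ are at distance at least $\delta(x_i)$. Since $k^{-1}\sum_i\psi_i\psi_i^\top=I$, the same inequality gives $k^{-1}\sum_i|a_i|\le\sqrt{p+1}\,R$, and $|\bar v|\le R$ for every alignment.

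**Lemma 1.**

*(i) Every minimizer $b^*$ of $F$ satisfies $|b^*|\le R$, and $F(c)\le F^*+|c-b^*|^2$ for all $c$.*

*(ii) If the alignment $v$ is optimal at $c$, then $|c-\bar v|^2\le F(c)-F^*$.*

*(iii) If $u\ge0$, $F(c)\le F^*+u^2$ and $\mu_i(c)\le u$, then $\delta(x_i)\le4ku$.*

*Proof.* If $v$ is optimal at $c$, then $|c-\bar v|^2=F(c)+|\bar v|^2\le F(c)-F^*$ by (1). This is (ii). Taking $c=b^*$ shows that $b^*=\bar v$ and $|\bar v|^2=-F^*$ for an alignment optimal at $b^*$. Using this alignment in (1) gives (i).

For (iii), let $v$ be optimal at $c$. Choose $w\in Ta_i$ with $w\ne v_i$ and $\langle c,v_i-w\rangle\le u|v_i-w|$, and put $e=(w-v_i)/k$. Then $\bar v+e$ is also the average of an alignment, so
$$|c-\bar v-e|^2=F(c)-2\langle c,e\rangle+|\bar v+e|^2\le u^2+2u|e| .$$
By (ii), $|c-\bar v|\le u$. If $|e|\ge u$, it follows that $(|e|-u)^2\le u^2+2u|e|$. In either case $|e|\le4u$. ∎

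Taking $u=0$ in (iii) shows that all margins are positive at a global minimizer. Near that point $F$ equals one strictly convex quadratic, so it is a strict local minimizer. By (ii) it is a fixed point of AAC.

**Steps 1–3.** We have $|a_i-\tilde a_i|\le\eta r_0$. Hence, for $b\in[-R,R]^D$ and $t\in T$,
$$|\langle b,t(a_i-\tilde a_i)\rangle|\le\sqrt D\,R\,\eta r_0=2r_0^2, \tag{3}$$
and so $|\tilde F(b)-F(b)|\le4r_0^2$.

By Lemma 1(i), a cube containing a minimizer has $\tilde F(c)\le F^*+5r_0^2$. Every centre has $\tilde F\ge F^*-4r_0^2$. Thus every cube containing a minimizer is kept, and every kept cube satisfies
$$F(c)\le F^*+18r_0^2. \tag{4}$$

**Lemma 2.** *Let $Q$ be a kept cube with centre $c$. Each representative included in $g_Q$ in Step 3 is optimal throughout $Q$. If $i\in I_Q$ after Step 3, then $i$ is large, or $\delta(x_i)\le r_0$, or $\mu_i(c)\le10r_0$.*

*Proof.* Let $a$ be a regular member of a bin that passes (2), and let $t'\in T$. If $t'\tilde a=t\tilde a$, regularity gives $t'a=ta$. Otherwise (2) and (3) give $\langle b,ta-t'a\rangle\ge0$ for all $b\in Q$. This proves the first claim.

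Now let $i\in I_Q$ be an observation that is not large and has $\delta(x_i)>r_0$, and write $a=a_i$. If a permutation fixes $\tilde a$, it moves $a$ by at most $2\eta r_0\le r_0$, and hence fixes $a$. So $a$ is regular, and its bin failed (2) for some $t'\tilde a\ne t\tilde a$. Rounding commutes with $T$, so $t'a\ne ta$.

If $ta$ is optimal at $c$, then (3) and the failure of (2) give
$$\langle c,ta-t'a\rangle\le r_0|ta-t'a|+9r_0^2\le10r_0|ta-t'a| .$$
Otherwise let $v\neq ta$ be optimal at $c$. Since $t\tilde a$ is optimal for $\tilde a$, (3) gives $\langle c,v-ta\rangle\le4r_0^2\le4r_0|v-ta|$. In both cases $\mu_i(c)\le10r_0$. ∎

**Correctness.** By Lemma 2 and the removal rule in Step 4, the representatives in $g_Q$ are always optimal throughout $Q$. So the algorithm computes $F(c)$ correctly. Moreover, $F^*\le F(\hat b)\le-|\hat b|^2$ at all times.

We claim that at the start of each round, either $|\hat b|^2=-F^*$ or some current cube contains a minimizer. This holds initially, and the first alternative persists once it holds. Suppose that $Q$ contains a minimizer $b^*$. Then
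$$F(c)\le F^*+r^2\le r^2-|\hat b|^2,$$
so $Q$ can be discarded only because $I_Q=\emptyset$. In that case its alignment is optimal at $b^*$, which gives $|\bar v|^2=-F^*$. Otherwise a child of $Q$ contains $b^*$. The claim follows, and if the algorithm stops then $\hat b$ is a global minimizer.

**Termination.** Call any dyadic cube with centre $c$ and radius $r$ *critical* if $F(c)\le F^*+2r^2$. Put
$$n(Q)=\#\{i:\mu_i(c)\le r\},\qquad N_r=\sum_Q n(Q),$$
where the sum is over the critical cubes of radius $r$ in $[-R,R]^D$.

After the cubes of a round have been processed, we have $-|\hat b|^2\le F^*+r^2$. Indeed, either $|\hat b|^2=-F^*$, or a cube containing a minimizer gave $-|\bar v|^2\le F(c)\le F^*+r^2$. Hence every split cube is critical and has $1\le|I_Q|\le n(Q)$. Lemma 1(iii) with $u=\sqrt2\,r$ gives
$$N_r=0\quad\text{for } r<\Delta/(6k). \tag{5}$$
So the algorithm stops.

**Cost.** Computing $W$, the $\psi_i$ and the $a_i$ takes $O(k(D+(p+1)^2))$ operations, with an absolute constant. The bins are stored in an array of size at most $C\eta^{-D(D+3)}$, and each address takes $O(D)$ operations to compute. For each bin, we compute once the orbits of the stabilizer of $\tilde a$ on the coordinates. A member is regular exactly when it is constant on these orbits, which takes $O(D)$ operations to check.

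At most $\sqrt{p+1}\,k\eta^{D+1}$ observations are large. The work on bins and large observations in Steps 1–3 is therefore at most
$$C\eta^{-D}\big(\eta^{-D(D+3)}+k\eta^{D+1}\big)\le Ck\eta,$$
because $\eta^{-(D+2)^2}\le Ck$. Forming and first processing the list of a kept cube costs a further $C(1+|I_Q|)$. The children of a split cube cost at most $Cn(Q)$. The total number of operations is thus at most
$$C_0k\big(D+(p+1)^2\big)+C\Big(k\eta+\sum_{Q\text{ kept}}|I_Q|+\sum_{r\le r_0}N_r\Big), \tag{6}$$
where the lists are those formed in Step 3 and $r$ runs through the radii of dyadic cubes. All scans are counted in the second term.

Finally, let $r\le\rho$ and $z\in V$. Consider the dyadic cubes of radius $r$ whose centres $c$ satisfy $|c-z|\le\rho$ and $\mu_i(c)\le r$. They lie in $B(z,2\rho)$ and in at most $|T|^2$ slabs of width $4r$. By comparing volumes and using the Lipschitz property of the margin, their number is at most
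$$C(\rho/r)^{D-1}\,\mathbf 1\{\mu_i(z)\le2\rho\}. \tag{7}$$
In particular,
$$N_r\le Ck(R/r)^{D-1},\qquad \sum_{Q\text{ kept}}|I_Q|\le Ck\eta^{-D}\le Ck^{9/8}. \tag{8}$$
Summing over $r\ge\Delta/(6k)$ in (6) proves a). ∎

### A.2 Proof of parts b) and c)

From now on, positive constants $C$ and $c_0$ may also depend on $P$ and $\phi$. By the law of large numbers, $W$ converges to the Cholesky factor of $\Sigma$. With probability tending to one, $R$ lies in a fixed compact subinterval of $(0,\infty)$, so that $r_0$ is comparable to $\eta$.

We use three lemmas, which are proved in Section A.3. Write $m_\beta(s,x)=\mu(\phi(s)\otimes x,\beta)$.

**Lemma 3.** *Assume (A1) and (A2). There are a $\sigma$-field $\mathcal F$, for which all $s_i$ are measurable, and an event $\Omega_k\in\mathcal F$ with $P(\Omega_k)\to1$, such that the following holds on $\Omega_k$. We have $\|W\|+\|W^{-1}\|\le C$, and for each $i$ and each dyadic cube $Q$ of radius $r$,*
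$$P(Q\text{ is critical}\mid\mathcal F,x_i)\le C(r\sqrt k)^D .$$
*Under (A2)(ii), this is asserted only for $r\ge1/(6k)$.*

**Lemma 4.** *Assume (A1). Let $\omega$ be a measurable function of $(s,x)$ with $1/2\le\omega\le2$, and let $\beta$ minimize $\mathbb E[\omega\ell_\beta]$. Then, for all $r>0$,*
$$\mathbb E\big[\delta(x)\mathbf 1\{m_\beta\le r\}\big]\le16D^2\|\Sigma\|\,r .$$
*In particular $m_\beta>0$ almost surely. Under (A4), $\mathbb E\log^+(1/m_\beta)<\infty$.*

**Lemma 5.** *Assume (A1)–(A3), and let $H\ge1$. With probability at least $1-C/H-o(1)$, every $c\in[-R,R]^D$ satisfies*
$$\operatorname{dist}(c,WM)\le C\max\big\{(F(c)-F^*)^{1/2},\,H/\sqrt k\big\},$$
*where $C$ does not depend on $H$.*

Let $z$ be $\mathcal F$-measurable and let $r\le\rho$. The event $\{\mu_i(c)\le r\}$ is determined by $\mathcal F$ and $x_i$. So Lemma 3 and (7) give, on $\Omega_k$,
$$\mathbb E\Big[\sum_Qn(Q)\,\Big|\,\mathcal F\Big]\le C(r\sqrt k)^D(\rho/r)^{D-1}\sum_iP(\mu_i(z)\le2\rho\mid\mathcal F). \tag{9}$$
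The sum on the left is over critical cubes of radius $r$ with centre in $B(z,\rho)$. Under (A2)(ii) we have $\Delta\ge1$, so this sum vanishes for $r<1/(6k)$, as in (5). Thus (9) holds for all $r\le\rho$ in both cases.

**Part b).** By (8), the radii $r\ge k^{-1/2}$ contribute $O_P(k^{(D+1)/2})$ to (6), and so do the kept cubes. For smaller radii, apply (9) with $z=0$ and a constant $\rho$ such that $[-R,R]^D\subset B(0,\rho)$ with probability tending to one. The resulting bound is $Ck^{1+D/2}r$. Its sum over the dyadic radii $r<k^{-1/2}$ is at most $Ck^{(D+1)/2}$, and Markov's inequality proves b).

**Part c).** Fix $H$. We work on the intersection of $\Omega_k$, the event that $R$ lies in its fixed interval, and the event of Lemma 5.

Put $m=\min_{\beta\in M}m_\beta$ and $m_i=m(s_i,x_i)$. Since $M$ is finite, Lemma 4 with $\omega=1$ gives $m>0$ almost surely and $\mathbb E\log^+(1/m)<\infty$. The matrix $W$ maps the tie set of $\phi(s_i)\otimes x_i$ onto that of $a_i$. Therefore, on $\Omega_k$,
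$$m_i\le C\big(\mu_i(c)+\operatorname{dist}(c,WM)\big)\quad\text{for every } c. \tag{10}$$
We bound three contributions to (6).

*Kept cubes.* For large $k$ we have $r_0\ge H/\sqrt k$. By (4) and Lemma 5, all kept centres are within $Cr_0$ of $WM$, so there are at most $C$ of them. Lemma 2 and (10) give
$$\sum_{Q\text{ kept}}|I_Q|\le C\big(k\eta+\#\{i:\delta(x_i)\le C\eta\}+\#\{i:m_i\le C\eta\}\big).$$
Since $\eta\to0$, the right side has expectation $o(k)$.

*Radii $H/\sqrt k\le r\le r_0$.* By Lemma 5, critical centres are within $Cr$ of $WM$. So there are at most $C$ critical cubes of each radius, and (10) gives $N_r\le C\#\{i:m_i\le Cr\}$. The sum over these radii is at most
$$C\sum_i\log^+(C\eta/m_i).$$
Its expectation is $o(k)$ by dominated convergence.

*Radii $r<H/\sqrt k$.* Critical centres lie within $\rho=CH/\sqrt k$ of $WM$. Apply (9) at each $z\in WM$, use (10), and sum the geometric series in $r$. On our event, this contribution is bounded by a random variable with expectation at most
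$$C(\rho\sqrt k)^D\,k\,P(m\le C\rho)\le CH^D\,k\,P(m\le CH/\sqrt k)=o(k).$$

Let $Z_k$ denote the second term of (6). For every $\varepsilon>0$, Markov's inequality now gives $\limsup_kP(Z_k>\varepsilon k)\le C/H$. Letting $H\to\infty$ proves c). ∎

### A.3 Proofs of the lemmas

*Proof of Lemma 3.* We use two published inequalities.

- If $Y_1,\dots,Y_N$ are independent in $\mathbb R^D$ with densities at most $B$, then their sum has density at most $B(e/N)^{D/2}$ [16, Theorem 1].
- If $S$ takes finitely many values in $\mathbb R^D$ and $\rho,\varepsilon>0$, then Esseen's inequality [17, Lemma 7.17] gives
$$\sup_zP(|S-z|\le\rho)\le C_D(\rho+1/\varepsilon)^D\int_{|u|\le\varepsilon}|\mathbb Ee^{\mathrm i\langle u,S\rangle}|\,du .$$

Let $\lambda$ be the law of $s$. In case (i), the Lebesgue decomposition gives a set $E$ on which $P$ has a density $f$ with respect to $\lambda\otimes\mathrm{Leb}$, and with $P(E\mid s)>0$ almost surely. Put $E_K=E\cap\{f\le K\}$. In case (ii), put $E_K=\{x\in\{0,1\}^J\}$. Let $\mathcal F$ be generated by all $s_j$ and all indicators $\mathbf 1_{E_K}(s_j,x_j)$. Given $\mathcal F$, the $x_j$ are independent.

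Divide the sample into blocks of $p+1$ consecutive observations. Call a block *good* if:

- all its observations lie in $E_K$ and have $|\phi(s_j)|\le K$;
- the matrix with rows $\phi(s_j)^\top$ has determinant at least $1/K$ in absolute value;
- in case (i), $P(E_K\mid s_j)\ge1/K$ for each member;
- in case (ii), each element of $\{0,1\}^J$ has probability at least $1/K$ given $s_j$, for each member.

Since $\Sigma$ is invertible, $\phi(s)$ is not concentrated on a linear hyperplane. So the determinant is non-zero with positive probability, and we can fix $K$ such that a block is good with positive probability. Let $\Omega_k$ be the event that there are at least $c_0k$ good blocks and $\|W\|+\|W^{-1}\|\le C$. For suitable constants, $P(\Omega_k)\to1$.

Let $c$ be the centre of $Q$. For each $j$, choose a representative $\psi_j\otimes y_j$ that is optimal at $c$, with $y_j\in Tx_j$ a measurable function of $x_j$ and $\mathcal F$. For any such choice, Lemma 1(ii) shows that $Q$ can be critical only if
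$$\Big|\sum_j\psi_j\otimes y_j-kc\Big|\le\sqrt2\,kr. \tag{11}$$

Condition also on the observations outside the good blocks, and on the block containing $i$, if there is one. The random part of the sum is then $Y_1+\dots+Y_N$, a sum of independent block sums with $N\ge c_0k-1$. On a good block, the linear map $(y_j)\mapsto\sum_j\psi_j\otimes y_j$ on $\mathbb R^D$ and its inverse both have norm at most $C$.

In case (i), each $x_j$ in a good block has conditional density at most $K^2$. Since $y_j\in Tx_j$, the density of $y_j$ is at most $|T|K^2$. Hence each $Y_l$ has density at most $C$. By the first inequality, (11) has probability at most $C(kr)^Dk^{-D/2}$.

In case (ii), order the coordinates so that the entries of $h=h_{W^{-1}c}(s_j)$ are non-increasing. Let $y^{(l)}$ be the indicator of the first $l$ coordinates, for $0\le l\le J$. It maximizes $\langle h,\cdot\rangle$ among binary vectors with $l$ ones, so it is optimal in its own orbit. These $J+1$ orbits are distinct, and we choose $y_j=y^{(l)}$ whenever $x_j\in Ty^{(l)}$.

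Each $y^{(l)}$ then has conditional probability at least $1/K$, and the differences $y^{(l)}-y^{(l-1)}$ are the coordinate vectors. It follows that $\operatorname{Var}\langle u,y_j\rangle\ge|u|^2/K^2$. So $Y_l$ is bounded by $C$ and has covariance at least $c_0I$. With $Y_l'$ an independent copy, there is a constant $\varepsilon>0$ such that
$$|\mathbb Ee^{\mathrm i\langle u,Y_l\rangle}|^2=\mathbb E\cos\langle u,Y_l-Y_l'\rangle\le1-c_0|u|^2\quad\text{for }|u|\le\varepsilon .$$
Esseen's inequality bounds the probability of (11) by $C(1+kr)^Dk^{-D/2}$. This is at most $C(r\sqrt k)^D$ when $r\ge1/(6k)$. ∎

*Proof of Lemma 4.* Put $g(\gamma)=\max_t\langle\gamma,\phi(s)\otimes tx\rangle$ and
$$G_u=g(\beta+u)+g(\beta-u)-2g(\beta).$$
By convexity $G_u\ge0$, and clearly $G_u=G_{-u}$. Since $\ell_\gamma=|h_\gamma(s)|^2-2g(\gamma)+|x|^2$, minimality of $\beta$ gives $\mathbb E[\omega G_u]\le\mathbb E[\omega|h_u(s)|^2]$. Hence $\mathbb EG_u\le4\|\Sigma\||u|^2$.

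Suppose that $m_\beta\le r$. Then $\phi(s)\otimes x$ has representatives $v\ne w$, with $v$ optimal at $\beta$ and $\langle\beta,v-w\rangle\le r|v-w|$. Testing $g(\beta\pm u)$ on $v$ and $w$ gives
$$G_u\ge|\langle u,w-v\rangle|-r|w-v| .$$
Let $u_1,\dots,u_D$ be the coordinate vectors multiplied by $2\sqrt D\,r$. For at least one of them, $G_{u_j}\ge r|w-v|\ge r\delta(x)$. Summing over $j$ and taking expectations proves the stated bound.

Consequently, $P(m_\beta\le r)\le P(\delta(x)\le\sqrt r)+C\sqrt r$. Letting $r\to0$ gives $m_\beta>0$ almost surely. Putting $r=e^{-y}$ and integrating over $y>0$ gives the last claim. ∎

*Proof of Lemma 5.* With probability tending to one, $W^{-1}[-R,R]^D$ lies in a fixed closed ball $B_0$ that contains $M$. By (A3), continuity and compactness, we may decrease $\kappa$ so that $L-\min L\ge\kappa\operatorname{dist}(\cdot,M)^2$ on $B_0$.

On bounded sets, $\ell_\beta$ is Lipschitz in $\beta$ with constant $C|\phi(s)|(|\phi(s)|+|x|)$, which is square integrable by (A1). The maximal inequality for such classes [18, Example 19.7 and Corollary 19.35] gives, for $\beta^*\in M$ and $u\le2\operatorname{diam}B_0$,
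$$\mathbb E\sup_{|\beta-\beta^*|\le u}\big|(L_k-L)(\beta)-(L_k-L)(\beta^*)\big|\le Cu/\sqrt k .$$
For $u=2^jH/\sqrt k$ in this range, with $j\ge1$, the supremum exceeds $\kappa u^2/8$ with probability at most $C2^{-j}/H$. Outside an event of probability $C/H$, it does so for no $j$ and no $\beta^*$.

Now let $\beta\in B_0$, let $\beta^*$ be its nearest point in $M$, and suppose that $|\beta-\beta^*|\ge H/\sqrt k$. Choosing $u$ with $u/2\le|\beta-\beta^*|\le u$ gives
$$F(W\beta)-F^*\ge L_k(\beta)-L_k(\beta^*)\ge\tfrac\kappa2|\beta-\beta^*|^2 .$$
Since $\|W\|\le C$ with probability tending to one, the lemma follows. ∎

## B Proof of Theorem 2

Let $\mathcal B$ be the closure of the set of all minimizers of $\beta\mapsto\mathbb E[\omega\ell_\beta]$, as $\omega$ ranges over measurable functions with values in $[1/2,2]$. We have $\ell_\beta\ge|h_\beta(s)|^2/2-|x|^2$ and $\ell_0=|x|^2$, and $\Sigma$ is invertible. So these minimizers exist and $\mathcal B$ is compact. The bound in Lemma 4 is uniform in $\omega$, and $m_\beta$ is 1-Lipschitz in $\beta$. Hence $m_\beta>0$ almost surely for every $\beta\in\mathcal B$.

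**Choice of the partition.** Fix $\beta^*\in\mathcal B$. Let $y$ be the almost surely unique representative of $[x]$ nearest to $h_{\beta^*}(s)$, and put
$$\xi=\phi(s)\otimes(h_{\beta^*}(s)-y).$$
We claim that the vectors $\mathbb E[\xi\mathbf 1_A]$ span $V$, where $A$ ranges over the measurable sets on which $m_{\beta^*}$ is bounded away from zero.

If not, there is $u\ne0$ with $\langle h_u(s),h_{\beta^*}(s)-y\rangle=0$ almost surely. With positive probability $h_u(s)\ne0$, and for such $s$ the vector $y$ is confined to an affine hyperplane. Under (A2)(i) this is impossible, because $x$ would be confined to $|T|$ hyperplanes. Under (A2)(ii), consider the affinely independent vectors $y^{(0)},\dots,y^{(J)}$ from the proof of Lemma 3, formed with $h=h_{\beta^*}(s)$. By uniqueness, $y$ equals each of them with positive conditional probability, which is again a contradiction.

Choose $D$ such sets $A^1,\dots,A^D$ for which the vectors $\mathbb E[\xi\mathbf 1_{A^l}]$ form a basis. For $\beta$ near $\beta^*$, we have $\ell_\beta=|h_\beta(s)-y|^2$ on all these sets. So the map $\beta\mapsto(\mathbb E[\ell_\beta\mathbf 1_{A^l}])_{l\le D}$ is polynomial near $\beta^*$, with invertible derivative at $\beta^*$. It is therefore bi-Lipschitz on a bounded open ball around $\beta^*$.

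Finitely many of these balls cover $\mathcal B$. Let $A_1,\dots,A_q$ be the partition generated by all the corresponding sets, or any finite refinement of it, and put
$$\Psi(\beta)=\big(\mathbb E[\ell_\beta\mathbf 1_{A_j}]\big)_{j\le q}.$$
Each coordinate of the earlier maps is a sum of coordinates of $\Psi$. Hence there is $c_0>0$ such that
$$|\Psi(\beta)-\Psi(\beta')|\ge c_0|\beta-\beta'| \tag{12}$$
whenever $\beta$ and $\beta'$ lie in the same ball of the cover.

**Generic weights.** Up to a positive factor, the population loss of $P_w$ is $\langle w,\Psi(\beta)\rangle$. The function
$$\Lambda(w)=\min_\beta\langle w,\Psi(\beta)\rangle$$
is finite and concave on $(1/2,2)^q$. By Alexandrov's theorem [19, Section 6.4], it has a second-order Taylor expansion at almost every point. Fix such a point $w$, and put $\gamma=\nabla\Lambda(w)$. For all sufficiently small $v$ and every $\beta$,
$$\langle w+v,\Psi(\beta)\rangle\ge\Lambda(w+v)\ge\Lambda(w)+\langle v,\gamma\rangle-C|v|^2 .$$

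The map $\Psi$ is bounded on the union of the balls. We may therefore take $v=\tau(\gamma-\Psi(\beta))$, with one sufficiently small $\tau\in(0,1/(2C)]$ for all $\beta$ in that union. This gives
$$\langle w,\Psi(\beta)\rangle-\Lambda(w)\ge\tfrac\tau2|\Psi(\beta)-\gamma|^2 .$$

Every minimizer $\beta^*$ for $P_w$ lies in $\mathcal B$, and so $\Psi(\beta^*)=\gamma$. By (12), each ball contains at most one minimizer. On a ball containing $\beta^*$, the left side of the last inequality is at least $\tau c_0^2|\beta-\beta^*|^2/2$. This is (A3). ∎

## References

[1] B. J. Jain, K. Obermayer, Structure spaces, Journal of Machine Learning Research 10 (2009) 2667–2714.

[2] A. Calissano, A. Feragen, S. Vantini, Populations of unlabeled networks: Graph space geometry and geodesic principal components, MOX Report 14/2020.

[3] A. Calissano, A. Feragen, S. Vantini, Graph-valued regression: Prediction of unlabelled networks in a non-Euclidean graph-space, MOX Report, Politecnico di Milano (2021).

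[4] B. J. Jain, Statistical graph space analysis, Pattern Recognition 60 (2016) 802–812.

[5] L. Devilliers, S. Allassonnière, A. Trouvé, X. Pennec, Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space, arXiv:1706.10125 (2017).

[6] D. G. Mixon, T. Needham, N. Willey, Certifiably correct Fréchet means in orbit spaces, arXiv:2610.24191 (2026).

[7] P. Gritzmann, B. Sturmfels, Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases, SIAM Journal on Discrete Mathematics 6 (1993) 246–269.

[8] S. Onn, U. G. Rothblum, Convex combinatorial optimization, Discrete & Computational Geometry 32 (2004) 549–566.

[9] F. Lauer, Global optimization for low-dimensional switching linear regression and bounded-error estimation, arXiv:1707.05533 (2017).

[10] N. Dym, S. Z. Kovalsky, Linearly converging quasi branch and bound algorithms for global rigid registration, arXiv:1904.02204 (2019).

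[11] S. Portnoy, R. Koenker, The Gaussian hare and the Laplacian tortoise, Statistical Science 12 (1997) 279–300.

[12] S. Har-Peled, S. Mazumdar, On coresets for k-means and k-median clustering, in: Proceedings of STOC, 2004, pp. 291–300.

[13] R. Beier, B. Vöcking, Random knapsack in expected polynomial time, Journal of Computer and System Sciences 69 (2004) 306–329.

[14] H. Le, D. Barden, On the measure of the cut locus of a Fréchet mean, Bulletin of the London Mathematical Society 46 (2014) 698–708.

[15] S. F. Huckemann, A. Lytchak, Dense uniqueness and dense nonuniqueness of Fréchet means, arXiv:2610.11946 (2026).

[16] S. G. Bobkov, G. P. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, Journal of Mathematical Sciences 199 (2014) 100–106.

[17] T. Tao, V. Vu, Additive Combinatorics, Cambridge University Press, 2006.

[18] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

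[19] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.
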